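# Exact Recovery in the Absence of Clusters: Vertices of the Similarity Clustering Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—The similarity clustering program of Vinayak and Hassibi can return a planted clustering exactly from a noisy input. We ask which other matrices it can return exactly. These are the vertices of its feasible set. For the standard relaxations of Max-Cut and Max-k-Cut, every vertex is known to be a partition. We prove the same here for vertices that are completely positive or have rank at most four, and we show that it fails in general. There is an explicit vertex of rank 8 and trace 4 that is not a clustering. On $n$ points there are $2^{\Theta(n^2)}$ vertices, so almost none are clusterings. Moreover, after its points are replicated, every doubly stochastic feasible matrix is arbitrarily close to a vertex. Each doubly stochastic vertex, after replication, is recovered exactly with high probability from a block model with constant noise, for all regularizers between $(2+\epsilon)\sigma\sqrt n$ and a constant multiple of $n$.**

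## I. Introduction

Convex programs for clustering often need no rounding. The input is noisy, yet the output is exactly the planted clustering, and it stays fixed when the data are resampled or the regularizer is varied. It is tempting to take such stability as evidence that clusters have been found.

Vinayak and Hassibi [1] proposed the following program for a symmetric $n\times n$ similarity matrix $A$:

$$\begin{aligned}\underset{X}{\text{minimize}}\quad&\tfrac12\|A-X\|_F^2+\lambda\operatorname{trace}(X)\\ \text{subject to}\quad&X\succeq0,\quad X\ge0,\quad X\mathbf 1\le\mathbf 1.\end{aligned}\tag{I.1}$$

Here $\ge$ and $\le$ are entrywise, and $\lambda>0$. We write $\mathcal C_n$ for the feasible set, $X_\lambda(A)$ for the solution, and $J$ for an all-ones matrix. The intended outputs are the *clustering matrices* $\sum_C\mathbf 1_C\mathbf 1_C^T/|C|$, where $C$ runs over disjoint subsets of the points. Zero rows represent outliers.

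The analysis in [1] starts from a clustering and finds conditions under which it is recovered. We go in the opposite direction and ask:

1) Which matrices can Program I.1 recover exactly from noisy data?
2) Can it recover overlapping clusters exactly?
3) Must an output that is unaffected by the noise and by $\lambda$ be a clustering?

The known results for related programs [2]–[4] suggest that only clusterings can be recovered. Our contributions are as follows:

1) We characterize the recoverable matrices by a rigidity property (Section III-A).
2) We show that nonnegative overlapping memberships, and matrices of rank at most four, give nothing beyond clusterings (Section III-B).
3) We construct recoverable matrices that are not clusterings, count them, and show that they are asymptotically dense (Section III-C).
4) We give block models in which they are recovered over a wide range of $\lambda$ (Section III-D).

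## II. Model

*Definition 2.1 (Exact Recoverability):* A matrix $X\in\mathcal C_n$ is *exactly recoverable* if $X_\lambda(A)=X$ with positive probability, for some $\lambda>0$ and some random symmetric matrix $A$ that has a density.

This asks very little, which makes our impossibility results stronger. For recovery with high probability we use the model of [1] with a general table of means.

*Definition 2.2 (General Similarity Block Model):* There are $k$ classes of $m$ points each, and $n=km$. The entries $A_{ij}=A_{ji}\in[0,1]$, $i\ge j$, are independent with variance at most $\sigma^2$. Their means are given by $\mathbb EA=B\otimes J_m$, for a fixed symmetric $k\times k$ matrix $B$.

The *replication* of $X^\circ\in\mathcal C_k$ is the matrix $X^\circ\otimes J_m/m\in\mathcal C_n$.

## III. Main Results

### A. A Criterion for Exact Recovery

We need the following notions:

- *Vertex:* The normal cone at $X\in\mathcal C_n$ is the set $\mathcal N(X)$ of symmetric $M$ with $\langle M,X'-X\rangle\le0$ for all $X'\in\mathcal C_n$. We call $X$ a *vertex* if $\mathcal N(X)$ has nonempty interior. This is stronger than being an extreme point.
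- *Configuration:* A finite family of nonzero vectors $v_i$ that span a Euclidean space and have nonnegative inner products.
- *Flex:* A family of vectors $u_i$ in the same space such that
$$\langle u_i,v_j\rangle+\langle v_i,u_j\rangle=0\quad\text{whenever }\langle v_i,v_j\rangle=0.\tag{III.1}$$
- *Rigidity:* A flex is *trivial* if $u_i=\Omega v_i+c_iv_i$ for a skew-symmetric $\Omega$ and scalars $c_i$. A configuration is *rigid* if all its flexes are trivial.

**Theorem 1:** [Criterion] For $X\in\mathcal C_n$ the following are equivalent:

(a) $X$ is exactly recoverable.

(b) $X$ is a vertex.

(c) After its zero rows and columns are deleted, $X$ has unit row sums and is the Gram matrix of a rigid configuration.

### B. Vertices That Are Clusterings

A matrix is *completely positive* if it is a sum of matrices $bb^T$ with $b\ge0$.

**Theorem 2:** [Overlap and Low Rank] Every clustering matrix is a vertex. Conversely, a vertex that is completely positive, or has rank at most 4, is a clustering matrix.

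### C. Vertices That Are Not Clusterings

Index the coordinates of $\mathbb R^8$ by $\mathbb Z_7\cup\{\infty\}$. Let $H$ be the complete graph on this set with the seven edges $S_i=\{i,i+1\}$, $i\in\mathbb Z_7$, removed. It has 7 edges at $\infty$ and 14 *inner* edges. Consider the 28 vectors

$$v_{xy}=e_x+e_y\quad(xy\text{ an edge of }H),\qquad w_i=\tfrac12\mathbf 1-e_i-e_{i+1}\quad(i\in\mathbb Z_7).\tag{III.2}$$

**Theorem 3:** [An Explicit Vertex] The vectors (III.2) form a rigid configuration. Hence $\mathcal C_n$ has a vertex of rank 8 that is not a clustering matrix, for every $n\ge28$.

In particular, list the vectors of the inner edges twice and the others once, and let $X^\dagger$ be the resulting Gram matrix divided by 21. Then $X^\dagger$ is a doubly stochastic vertex of $\mathcal C_{42}$, with rank 8, trace 4, and entries in $\{0,\frac1{21},\frac2{21}\}$.

**Theorem 4:** [Number and Density of Vertices]

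(a) The number of vertices of $\mathcal C_n$ is between $2^{n^2/108-O(n)}$ and $2^{O(n^2)}$.

(b) For every doubly stochastic $X^\circ\in\mathcal C_k$ and every $\epsilon>0$, there are an integer $m$ and a doubly stochastic vertex $X$ of $\mathcal C_{km}$ with
$$\|X-X^\circ\otimes J_m/m\|_F<\epsilon .$$

Replication preserves the Frobenius norm, so $\epsilon$ is measured on the scale of $X^\circ$ itself.

### D. Recovery Under Constant Noise

Let $X^\circ\in\mathcal C_k$ be a doubly stochastic vertex. Let $P$ be the orthogonal projector onto its kernel, and let $O$ be the 0/1 matrix marking its zero entries. Fix $0<\eta\le1/8$ and set

$$B=\tfrac12J-\eta(P+O).\tag{III.3}$$

**Theorem 5:** [Exact Recovery of Every Vertex] Fix $\sigma,\epsilon>0$, and draw $A$ from Definition 2.2 with the means (III.3). There is $c>0$ such that, with probability tending to one as $m\to\infty$, we have $X_\lambda(A)=X^\circ\otimes J_m/m$ simultaneously for all $\lambda$ with

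$$(2+\epsilon)\sigma\sqrt n\le\lambda\le cn.\tag{III.4}$$

### E. Discussion

1) **Stability:** Apply Theorem 5 to $X^\dagger$. Independent data sets give the identical output, and its trace is exactly 4 throughout (III.4). This range has the same form as the one in [1] for clusters of linear size. Yet the output has rank 8 and connected support. So a long plateau of the trace at an integer, which is used for tuning in [7], does not imply that the output is a clustering.

2) **Overlapping Clusters:** Nonnegative memberships $\theta_{ic}$ lead to the matrix $X_{ij}=\sum_c\theta_{ic}\theta_{jc}/\sum_l\theta_{lc}$, which is completely positive. By Theorem 2 it cannot be recovered exactly unless it is a clustering matrix. If each point's memberships sum to one, Theorems 4 and 5 show that matrices arbitrarily close to its replications can be.

3) **Rarity of Clusterings:** There are at most $(n+1)^n$ clustering matrices. They form a $2^{-\Theta(n^2)}$ fraction of the vertices.

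4) **Known Number of Clusters:** Normal cones can only grow when constraints are added. So $X^\dagger$ is also a vertex of the Peng–Wei relaxation of 4-means [5], and of Ames's relaxation with four clusters [6].

5) **Scope:** The means (III.3) are more general than those in [1]. We do not claim that such outputs are typical in the model of [1].

## IV. Proofs

### A. Proof of Theorem 1

Program I.1 projects $A-\lambda I$ onto $\mathcal C_n$. Thus $X_\lambda(A)=X$ exactly when $A-\lambda I-X\in\mathcal N(X)$. A convex set has positive Lebesgue measure exactly when it has nonempty interior, so (a) and (b) are equivalent.

The matrix $(I+J)/(2n+2)$ is strictly feasible. By the KKT conditions, $\mathcal N(X)$ therefore consists of the matrices

$$\nu\mathbf 1^T+\mathbf 1\nu^T-Z-Y.\tag{IV.1}$$

Here $\nu\ge0$ is supported on the rows of sum one, the symmetric matrix $Z\ge0$ is supported on the zeros of $X$, and $Y\succeq0$ satisfies $YX=0$. Taking orthogonal complements, $X$ is a vertex exactly when $D=0$ is the only symmetric matrix such that

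(i) $(D\mathbf 1)_i=0$ whenever $(X\mathbf 1)_i=1$;

(ii) $D_{ij}=0$ whenever $X_{ij}=0$;

(iii) $x^TDy=0$ for all $x,y\in\ker X$.

By (ii), $D$ vanishes on the zero rows of $X$, so we may delete them. Write $X$ as the Gram matrix of a configuration $(v_i)$. Condition (iii) says that $D_{ij}=\langle u_i,v_j\rangle+\langle v_i,u_j\rangle$ for some vectors $u_i$. Condition (ii) then says that $(u_i)$ is a flex.

The families with $D=0$ are exactly those of the form $u_i=\Omega v_i$ with $\Omega$ skew. So a flex is trivial exactly when

$$D_{ij}=(c_i+c_j)X_{ij}\quad\text{for some vector }c.\tag{IV.2}$$

For such a $D$ we have $D\mathbf 1=(\operatorname{diag}(X\mathbf 1)+X)c$, and the matrix in parentheses is positive definite. Hence $c$ can be chosen, in exactly one way, to give any prescribed row sums.

If some row sum of $X$ is below one, this gives a nonzero $D$ satisfying (i)–(iii). If there is a nontrivial flex, we can add a trivial flex to make $D\mathbf 1=0$ while keeping $D\neq0$. If neither holds, then $D$ has the form (IV.2), and (i) forces $c=0$. ∎

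### B. Proof of Theorem 2

A nonzero vector $b$ is *pinned* by a configuration $V$ if $\langle b,v\rangle\ge0$ for all $v\in V$ and the members of $V$ orthogonal to $b$ span $b^\perp$.

**Lemma 1:** Let $V$ be rigid.

(a) Every member of $V$ is pinned by $V$.

(b) Adding pinned vectors that have nonnegative inner products with one another preserves rigidity. In particular, members may be repeated.

(c) Positive rescaling of the members preserves rigidity, and some rescaling has a doubly stochastic Gram matrix.

*Proof:* (a) Let $u_i$ be orthogonal to all members orthogonal to $v_i$, and put $u_j=0$ for $j\ne i$. This is a flex. The diagonal of (IV.2) gives $c_j=0$ for $j\neq i$. Row $i$ then gives $u_i=c_iv_i$.

(b) Subtract a trivial flex so that a given flex vanishes on $V$. By (III.1), its value at a pinned vector $b$ is a multiple of $b$.

(c) Flexes rescale along with the vectors. If $G$ is the Gram matrix, then $\frac12d^TGd-\sum_i\log d_i$ attains a minimum over $d>0$, because $G\geq0$ has positive diagonal. At the minimum, $d_i(Gd)_i=1$ for all $i$. ∎

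An orthogonal basis is rigid, directly from (III.1). By Lemma 1 and Theorem 1, every clustering matrix is a vertex. For the converse, let $X$ be a vertex, and delete its zero rows.

*Completely positive case.* Let $bb^T$ be one of the nonnegative summands of $X$, and let $b_i>0$. The matrix $D=e_ib^T+be_i^T$ satisfies (ii) and (iii), so it has the form (IV.2). Its diagonal gives $c_j=0$ for $j\ne i$, and then $b=c_iXe_i$.

If $X_{ij}>0$, some summand has $b_ib_j>0$. Columns $i$ and $j$ of $X$ are then proportional, and they are equal because both sum to one. Hence $X$ is a clustering matrix.

*Rank $r\le4$.* Keep one vector from each class of parallel vectors. This preserves rigidity, since a flex extends to parallel copies. Suppose $p$ vectors remain, with $q$ orthogonal pairs. The flexes form a space of dimension at least $pr-q$, and the trivial flexes one of dimension at most $p+\binom r2$. Thus

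$$q\ge p(r-1)-\tbinom r2.\tag{IV.3}$$

The cone $K$ generated by the vectors is pointed and full-dimensional. By Lemma 1(a), the sets $K\cap v_i^\perp$ are distinct facets of $K$. Each $v_i$ also spans an extreme ray. Indeed, if $v_i=x+y$ with $x,y\in K$, then $x$ is orthogonal to every member orthogonal to $v_i$, so $x$ is a multiple of $v_i$.

- If $r\le2$, then $K$ has $r$ extreme rays, so $p=r$.
- If $r=3$, each facet contains two extreme rays. Then $q\le p$, and (IV.3) gives $p\le3$.
- If $r=4$, then $K$ is a cone over a 3-polytope, whose vertex–facet incidence graph is planar and bipartite. Our $p$ rays and $p$ facets induce a subgraph with $2p$ nodes and $2q$ edges. Euler's formula gives $2q\le4p-4$, and (IV.3) gives $p\le4$.

So the vectors form a basis. Since each is pinned, the basis is orthogonal. Therefore $X$ is completely positive, and the first case applies. ∎

### C. Proof of Theorem 3

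For edges $f,f'$ of $H$,

$$\langle v_f,v_{f'}\rangle=|f\cap f'|,\qquad\langle v_f,w_i\rangle=1-|f\cap S_i|,\qquad\langle w_i,w_j\rangle=|S_i\cap S_j|.$$

All these numbers are nonnegative. We will use repeatedly that the edge vectors of a connected graph containing a triangle span all the coordinates of that graph. In particular, (III.2) spans $\mathbb R^8$.

Take a flex, with value $u_f$ at $v_f$ and value $z_i$ at $w_i$.

*Step 1: Four-cycles.* For a 4-cycle $Q=(a,b,c,d)$ of $H$, put
$$\omega_Q=u_{ab}-u_{bc}+u_{cd}-u_{da}.$$
The corresponding sum of the vectors $v_f$ is zero. By (III.1), $\omega_Q$ is therefore orthogonal to $v_f$ for every edge $f$ disjoint from $Q$. So $\omega_Q$ is supported on $Q$ whenever the other four nodes induce a connected graph with a triangle. This covers the following cycles and their translates:

| $Q$ | Other nodes | Triangle | Edge to the remaining node |
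|---|---|---|---|
| $(0,3,1,4)$ | $2,5,6,\infty$ | $\{2,5,\infty\}$ | $\{2,6\}$ |
| $(\infty,0,3,1)$ | $2,4,5,6$ | $\{2,4,6\}$ | $\{2,5\}$ |
| $(\infty,0,5,1)$ | $2,3,4,6$ | $\{2,4,6\}$ | $\{3,6\}$ |

The conclusion also holds for $Q=(\infty,0,4,1)$ and its translates, because
$$\omega_Q=\omega_{(\infty,0,3,1)}+\omega_{(0,3,1,4)}=\omega_{(\infty,0,5,1)}+\omega_{(0,5,1,4)}.$$
The last cycle is a translate of the first one in the table. So $\omega_Q$ is supported on both $Q\cup\{3\}$ and $Q\cup\{5\}$, and hence on $Q$.

*Step 2: Removing a rotation.* We claim that for each node $y$ there is a vector $\ell_y$ with $\ell_y(y)=0$ and
$$u_f(y)=\langle\ell_y,v_f\rangle\quad\text{for all edges }f\not\ni y.$$

First let $y=\infty$. The 14 inner edge vectors have a 7-dimensional space of linear relations. The seven translates of $(0,3,1,4)$ give a basis of it, since each contains exactly one edge of difference $\pm2$, and these edges are distinct. Each translate has $\omega_Q(\infty)=0$, which proves the claim.

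By symmetry, it remains to treat $y=0$. The inner edges avoiding 0 are the pairs $1\le i<j\le6$ with $j-i\ge2$. For these put
$$\tau_{ij}=(u_{ij}-u_{\infty i}-u_{\infty j})(0).$$
Moving one endpoint by one step within this set of edges changes $\tau_{ij}$ by $\pm\omega_Q(0)$. Here $Q$ is a cycle through $\infty$ treated in Step 1, and $0\notin Q$, so the change is zero. Every such edge can be moved to $\{1,6\}$, so $\tau_{ij}$ is a constant $\tau$. Now take $\ell_0(\infty)=-\tau/2$ and $\ell_0(i)=u_{\infty i}(0)+\tau/2$ for $1\le i\le 6$.

Let $L$ have rows $\ell_y$. Then $u_f-Lv_f$ is supported on $f$. For disjoint edges, (III.1) becomes $v_f^T(L+L^T)v_{f'}=0$.

Both $\{0,2,4\}$ and its complement induce connected graphs with a triangle. Hence $(L+L^T)_{0y}=0$ for $y\in\{1,3,5,6,\infty\}$. Translates of this argument cover all off-diagonal entries, and the diagonal of $L$ is zero. So $L$ is skew.

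After subtracting a trivial flex, we may therefore assume
$$u_{xy}=\gamma_{xy}(e_x-e_y),\qquad\gamma_{yx}=-\gamma_{xy},\qquad z_i(\infty)=0.$$

*Step 3: The pairs $(v_f,w_i)$.* The entries of $w_i$ are $\pm\frac12$, so we can write $z_i(x)=w_i(x)\theta_i(x)$. For an edge $xy$ with $x\in S_i$, condition (III.1) reads

$$2\gamma_{xy}=\theta_i(y)-\theta_i(x).\tag{IV.4}$$

Put $p_\infty=0$ and $p_x=2\gamma_{\infty x}$. Taking $y=\infty$ in (IV.4) shows that $\theta_i=p$ on $S_i$.

For inner edges define $g_{xy}=2\gamma_{xy}+p_x-p_y$, which is antisymmetric. By (IV.4),
$$g_{xy}=\theta_i(y)-p_y\quad\text{whenever }x\in S_i.$$
So $g_{i,y}=g_{i+1,y}$ whenever both are defined. The inner neighbors $y+2,\dots,y+5$ of $y$ are consecutive, so $g_{xy}=c_y$ depends only on $y$.

Antisymmetry gives $c_x+c_y=0$ on every inner edge. The triangles $\{y,y+2,y+4\}$ then force $c=0$. Every node outside $S_i$ has a neighbor in $S_i$. Hence $\theta_i=p$ for all $i$, and $2\gamma_{xy}=p_y-p_x$ on all edges.

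*Step 4: The pairs $(w_i,w_j)$.* Let $s=\sum_xp_x$ and $p(S_i)=p_i+p_{i+1}$. For disjoint $S_i,S_j$, condition (III.1) reads
$$p(S_i)+p(S_j)=s/2.$$
The sets $S_i,S_{i+2},S_{i+4}$ are pairwise disjoint, so $p(S_i)=s/4$ for every $i$. Since 7 is odd, $p_i=s/8$ on $\mathbb Z_7$. Then $0=p_\infty=s/8$. Thus $p=0$, the flex vanishes, and the configuration is rigid.

Lemma 1 and Theorem 1 now give a vertex of rank 8 for each $n\ge28$. The graph of its positive entries is connected, so it is not a clustering matrix.

Finally, the 42 listed vectors sum to $\frac{21}2\mathbf 1$. Each has coordinate sum 2 and squared length 2. Their Gram matrix therefore has row sums 21 and trace 84. ∎

### D. Proof of Theorem 4

Let $V$ be a configuration in $\mathbb Rh\oplus U$, where $h\in V$ and $U=h^\perp$. To *glue* $N$ copies along $h$, place copy $V_g$ in $\mathbb Rh\oplus U_g$, where $U_1,\dots,U_N$ are mutually orthogonal copies of $U$. The vector $h$ is shared.

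**Lemma 2:** If $V$ is rigid, so is the glued configuration. If $y_g\in U_g$ and $h+y_g$ is pinned by $V_g$ for each $g$, then $h+\sum_gy_g$ is pinned by the glued configuration.

*Proof:* Vectors $v,v'$ in different copies have inner product $\langle v,h\rangle\langle v',h\rangle/\|h\|^2\ge0$. Let $V_g^0$ consist of the members of $V_g$ orthogonal to $h$. They span $U_g$, by Lemma 1(a).

Take a flex, and subtract a multiple of $h$ from $u_h$ so that $u_h\perp h$. On $V_g$, its projection to $\mathbb Rh\oplus U_g$ is a flex of $V_g$. This projection equals $\Omega_gv+c_vv$, with $\Omega_g$ skew and $c_h=0$.

For $g'\ne g$, every $v\in V_g$ is orthogonal to $V^0_{g'}$. By (III.1), the $U_{g'}$-component of $u_v$ is a linear function of $v$. So $u_v-c_vv$ is linear on each copy. These linear maps agree at $h$, and so they combine into one linear map $L$.

The form $L+L^T$ vanishes on each $\mathbb Rh\oplus U_g$. It vanishes on $U_g\times U_{g'}$ by (III.1) applied to $V_g^0\times V_{g'}^0$. Thus $L$ is skew, and the flex is trivial.

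Now let $b=h+\sum_gy_g$. For $v\in V_g$ we have $\langle b,v\rangle=\langle h+y_g,v\rangle\ge0$. Suppose $x$ is orthogonal to all members orthogonal to $b$. Its projection to each $\mathbb Rh\oplus U_g$ is a multiple of $h+y_g$. The multiples agree, because the $h$-component is shared. So $x$ is a multiple of $b$. ∎

A *switch* is a rigid configuration $V$ with a member $h$ and two nonzero vectors $y^\pm\perp h$ of equal length, such that:

- both $h+y^+$ and $h+y^-$ are pinned by $V$;
- all inner products among these vectors are rational;
- the graph of positive inner products on $V$ is connected.

Write $\|y^\pm\|^2=\rho$ and $\langle y^+,y^-\rangle=-\kappa\rho$. The configuration (III.2) is a switch with $\kappa=1/3$: take

$$h=e_0+e_2,\qquad v^+=e_0+e_\infty,\qquad v^-=e_2+e_4,\qquad y^\pm=2v^\pm-h.\tag{IV.5}$$

**Lemma 3:** There are switches with $\kappa$ arbitrarily close to 1.

*Proof:* Glue $2N$ copies of a switch, and add the pinned vector
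$$h'=h+\sum_{g\le N}y_g^++\sum_{g>N}y_g^-.$$
The result is rigid and connected. It pins $b^\pm=h+\sum_gy^\pm_g$, by Lemma 2 and because
$$\langle b^\pm,h'\rangle=\|h\|^2+N\rho(1-\kappa)>0.$$
Rescale $b^\pm$ to the form $h'+y'^\pm$ with $y'^\pm\perp h'$. This gives a new switch.

As $N\to\infty$, the cosine between $b^\pm$ and $h'$ tends to $a=(1-\kappa)/2$. The cosine between $b^+$ and $b^-$ tends to $-\kappa$. So the new parameter tends to
$$\frac{\kappa+a^2}{1-a^2}=\frac{1+\kappa}{3-\kappa}.$$
The supremum $\kappa_*$ over all switches therefore satisfies $\kappa_*\ge(1+\kappa_*)/(3-\kappa_*)$. This is equivalent to $(\kappa_*-1)^2\le0$. ∎

*Lower bound in (a).* Glue $N=\lfloor n/54\rfloor$ copies of (IV.5), which gives $27N+1$ vectors. For each of the remaining $n-27N-1$ points, choose any $S\subseteq\{1,\dots,N\}$ and add the vector $b_S=h+\sum_{g\in S}y_g^+$.

These vectors are pinned, and $\langle b_S,b_{S'}\rangle=2+6|S\cap S'|>0$. By Lemma 1, every choice gives a vertex. The zero pattern determines the choice, since $\langle b_S,v_g^-\rangle=0$ exactly when $g\in S$. We obtain $2^{N(n-27N-1)}=2^{n^2/108-O(n)}$ vertices.

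*Upper bound in (a).* Given a vertex $X$, choose a basis matrix $Q$ of its kernel in which some set of rows forms an identity matrix. Treat $X$ and the other rows of $Q$ as unknowns. Impose $XQ=0$, the zero pattern of the vertex, and its unit row sums.

Let $(D,\dot Q)$ solve the linearized system. Then $DQ+X\dot Q=0$, so $Q^TDQ=0$. Thus $D$ satisfies (i)–(iii) and is zero. Now $X\dot Q=0$, and the identity block forces $\dot Q=0$. The vertex therefore gives an isolated solution.

By Milnor's bound [9], a real algebraic set in $\mathbb R^M$ defined by polynomials of degree at most two has at most $2\cdot3^{M-1}$ connected components. Here $M\le2n^2$, and there are at most $2^{n^2+2n}$ such systems.

*Proof of (b).* Fix a small $\delta>0$. The constants in $O(\delta)$ and $O(1)$ below depend only on $k$.

Choose rational vectors $f_1,\dots,f_k\in[-1,1]^{k+1}$ with
$$0\le\langle f_j,f_{j'}\rangle=X^\circ_{jj'}+O(\delta).$$
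To obtain them, append a small positive coordinate to the rows of $(X^\circ)^{1/2}$ and round. Take a switch with $\kappa\ge1-\delta$ and an integer $M\ge1/\delta$.

For each $\alpha=(j,l)$ with $j\le k$ and $l\le M$, and each coordinate $x\le k+1$, define a random vector $\zeta_{\alpha x}$. It equals $y^{\operatorname{sign}f_j(x)}$ with probability $|f_j(x)|$, and zero otherwise. Realize these vectors independently on a finite uniform probability space $T$ with $|T|\ge\|h\|^2/(\rho\delta)$.

Glue one copy of the switch for each pair $(x,\omega)$ with $\omega\in T$. Let $b_\alpha$ be $h$ plus the component $\zeta_{\alpha x}(\omega)$ in each copy $(x,\omega)$. By Lemma 2, $b_\alpha$ is pinned. Let $G$ be the Gram matrix of the glued vectors and the $b_\alpha$, divided by $\rho|T|$.

For distinct $\alpha=(j,l)$ and $\alpha'=(j',l')$, coordinate $x$ contributes $f_j(x)f_{j'}(x)$ to $G_{\alpha\alpha'}$ when this product is nonnegative. Otherwise it contributes $\kappa$ times the product. The vector $h$ contributes at most $\delta$. Hence
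$$0\le G_{\alpha\alpha'}=X^\circ_{jj'}+O(\delta),\qquad G_{\alpha\alpha}=O(1).$$
So $G$ is the rational Gram matrix of a rigid, connected configuration.

It remains to choose multiplicities. For a positive rational vector $a$, put
$$r=Ga,\qquad s=a^TGa,\qquad\pi_i=a_ir_i/s.$$
Take $n=km$ such that all $n\pi_i$ are integers, and use $n\pi_i$ points of type $i$. Between points of types $i$ and $i'$, let $X$ have the entry
$$\frac{s\,G_{ii'}}{n\,r_ir_{i'}}.$$
Its rows sum to one, so $X$ is a vertex by Lemma 1 and Theorem 1. Type $i$ contributes $a_iG_{ii}/r_i$ to the trace.

Set $a_\alpha=1/M$. Give each glued vector the weight $t^d$, where $d\ge1$ is its distance from the set of all $b_\alpha$ in the graph of positive inner products. Its value $r_i$ is at least a constant multiple of $t^{d-1}$, where the constant depends on $G$. So for small rational $t$, the glued types make up at most a $\delta$ fraction of the points and contribute at most $\delta$ to the trace. Since $X^2\preceq X$, their rows have total squared norm at most $\delta$.

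For small $t$ we also have $r_\alpha=1+O(\delta)$ and $s=k+O(\delta)$. This has three consequences:

- The types $(j,\cdot)$ together contain $(1/k+O(\delta))n$ points.
- Between distinct types $(j,l)$ and $(j',l')$, the entries of $X$ are $(kX^\circ_{jj'}+O(\delta))/n$.
- Pairs of points of the same type $\alpha$ form an $O(\delta)$ fraction of all pairs, and have entries $O(1/n)$.

Order the points so that all but $O(\delta n)$ of them lie in the block matching their index $j$. Then $\|X-X^\circ\otimes J_m/m\|_F^2=O(\delta)$. ∎

### E. Proof of Theorem 5

By (IV.1), $\mathcal N(X^\circ)$ is a sum of three cones, and $B$ is a sum of relative interior points of these cones. Since $X^\circ$ is a vertex, $B$ is an interior point of $\mathcal N(X^\circ)$. Fix $\delta>0$ such that $B/2+E\in\mathcal N(X^\circ)$ for every symmetric $E$ with entries bounded by $\delta$. Set $c=\delta/(2k)$.

Write
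$$X=X^\circ\otimes J_m/m,\qquad W=A-\mathbb EA,\qquad\Pi=I_k\otimes J_m/m,\qquad\Pi'=I-\Pi.$$
Two bounds hold with probability tending to one:

- $\|W\|\le(2+\epsilon/2)\sigma\sqrt n$. This is the norm bound of [8] for symmetric matrices with independent, centered, uniformly bounded entries of variance at most $\sigma^2$.
- The average of each row of $W$ over each class is $O(\sqrt{\log n/n})$, by Hoeffding's inequality.

We work on this event. Decompose
$$A-\lambda I-X=(B/2+E)\otimes J_m+R,$$
where $E\otimes J_m=\Pi W\Pi-\lambda\Pi-X$ and
$$R=\tfrac12B\otimes J_m+\Pi'W\Pi+\Pi W\Pi'-\Pi'(\lambda I-W)\Pi'.$$
For $\lambda\le cn$ and large $n$, the entries of $E$ are bounded by $\delta$. Tensoring (IV.1) with $J_m$ shows that the first term lies in $\mathcal N(X)$. It suffices to show that $R\in\mathcal N(X)$.

Fix a class $a$. We claim that $\ker X^\circ$, the vector $\mathbf 1$, and the vectors $e_b$ with $X^\circ_{ab}=0$ together span $\mathbb R^k$. Write $X^\circ$ as the Gram matrix of $(v_b)$. A vector orthogonal to the kernel has the form $(\langle x,v_b\rangle)_b$. If it is also orthogonal to those $e_b$, then Lemma 1(a) makes it a multiple of column $a$ of $X^\circ$. That column sums to one, so orthogonality to $\mathbf 1$ makes the vector zero. This proves the claim.

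Row $i$ of $\Pi'W\Pi$ has the form $(\xi_i\otimes\mathbf 1_m)^T$. The vectors $\xi_i\in\mathbb R^k$ have size $O(\sqrt{\log n/n})$ and sum to zero over each class. Split each $\xi_i$ according to the claim, using one fixed linear rule for each class. This gives
$$\Pi'W\Pi=F+\nu\mathbf 1^T+Z'.$$
Here $\nu$ and $Z'$ have entries $o(1)$, and $Z'$ is supported on the zeros of $X$. With $\hat P=P\otimes J_m/m$, we have $F=\Pi'F\hat P$ and $\|F\|^2\le\|F\|_F^2=O(n\log n)$.

Therefore $R=\tilde\nu\mathbf 1^T+\mathbf 1\tilde\nu^T-Z-Y$, where
$$\begin{aligned}\tilde\nu&=\tfrac18\mathbf 1+\nu,\\ Z&=\tfrac\eta2\,O\otimes J_m-Z'-Z'^T,\\ Y&=\tfrac{\eta m}2\hat P+\Pi'(\lambda I-W)\Pi'-F-F^T.\end{aligned}$$
For large $n$, both $\tilde\nu$ and $Z$ are nonnegative, and $Z$ is supported on the zeros of $X$.

The matrix $Y$ acts on the orthogonal sum of the ranges of $\hat P$ and $\Pi'$, which is $\ker X$. Its two diagonal blocks have eigenvalues at least $\eta m/2$ and $\epsilon\sigma\sqrt n/2$, respectively. The product of these bounds has order $n^{3/2}$ and so exceeds $\|F\|^2$. Thus $Y\succeq0$, and $R\in\mathcal N(X)$ by (IV.1). ∎

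## V. Related Works

**Vertices of Semidefinite Relaxations:** Laurent and Poljak [2] showed that the vertices of the elliptope are the cut matrices. De Carli Silva and Tunçel [3] extended this to sets related to the Lovász theta body, and Theorem 1 follows their approach of computing the span of the normal cone. The closest result to ours is due to Felzenszwalb, Klivans and Paul [4]. They prove that the vertices of the Max-k-Cut relaxation, which also has entrywise inequalities, are exactly the partition matrices. Theorems 3 and 4 show that the normalized clustering relaxation behaves very differently. We know of no earlier description of its vertices.

**Convex Programs for Similarity Clustering:** The feasible set comes from the relaxations of Peng and Wei [5] and Ames [6]. The recovery theorems in [1] and [6] concern planted clustering matrices. The proof of Theorem 5 adapts their dual certificate method, with rigidity replacing the block-diagonal structure. De Rosa and Khajavirad [10] study the convex hull of the partition matrices and its polyhedral relaxations.

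**Doubly Nonnegative Matrices:** Gouveia and Lourenço [11] show that positive semidefinite slack matrices of irreducible self-dual polyhedral cones span extreme rays of the doubly nonnegative cone. They also show that these matrices are not completely positive unless the cone is simplicial, which is close in spirit to the first case of Theorem 2. Extremality alone does not give a full-dimensional normal cone.

**Root Systems and Rigidity:** The vectors (III.2) are roots of $E_8$. Their graph is obtained by switching from the line graph of $K_8$, a classical construction in the theory of graphs with least eigenvalue $-2$ [12]. Our contribution is the choice of a switching that makes them rigid. The language of flexes is borrowed from the rigidity of frameworks [13]. The count $q\le2p-2$ in rank four parallels the bound for diameter graphs in three dimensions [14]. Lemma 1(c) is symmetric Sinkhorn scaling.

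## VI. Conclusions

The matrices that Program I.1 can recover exactly are the rigid ones. They coincide with the clusterings among completely positive matrices and in rank at most four. In general they far outnumber the clusterings, and they approximate the replications of every doubly stochastic feasible matrix. Insensitivity of the output to the noise and to the regularizer therefore does not certify a clustering. We have not determined the least rank of a vertex that is not a clustering; it lies between 5 and 8.
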